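# A Least Squares Proof that Gomory Cutting Planes can be Recovered from an Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomory cutting planes are usually read from an optimal simplex tableau. Mitchell showed that the projection matrix of an interior point method gives a valid inequality at every iterate, and that for a nondegenerate relaxation this inequality, formed at the limit of the iterations, is the Gomory cut. We give a simpler proof. The interior point row solves a least squares problem in which the tableau row is a competitor, and comparing their residuals shows that one row tends to the other. The proof takes no limit of a matrix or of its inverse, and it covers the primal, dual and primal-dual scalings at once. The same comparison proves Mitchell's theorem on lift-and-project cuts, again under nondegeneracy. An example shows that, for Gomory cuts, the limit has to be taken before the fractional parts.

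## 1 Introduction

A cutting plane algorithm tightens a linear programming relaxation by adding inequalities which every feasible integer point satisfies. The cuts of Gomory [4] and the simplest lift-and-project cuts of Balas *et al.* [1] are built from the optimal tableau, which an interior point method does not provide. Mitchell [7] showed how to build them from the matrix which such a method factorizes at each iteration. We take his Theorem 3, on Gomory cuts from the constraints, as the main theorem of [7], and we also prove its lift-and-project counterpart, his Theorem 4. His first two theorems use only the dual solution and are not discussed here.

The proof in [7] partitions the matrix $D^2A^T(AD^2A^T)^{-1}A$ into blocks, where $D$ is the diagonal scaling matrix. It then passes to the limit inside the inverse, factors the limiting inverse and cancels. The value of the right hand side is quoted from Vanderbei *et al.* [11]. The calculation sets the nonbasic part of $D$ to zero and treats the basic part as a fixed nonsingular matrix. For two of the three standard scalings the basic part is unbounded, so these need a further argument.

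In section 2.1 we replace all of these steps by one comparison of two residuals. It gives convergence of the vector of multipliers, and so of both sides of the tableau row together. In section 2.2 we explain why the row must be rounded after the limit is taken, as it is in the proof in [7]. In section 3 we apply the comparison to lift-and-project cuts.

The ingredients are classical. Weighted least squares problems have been used in interior point methods since the work of Dikin (see Vanderbei and Lagarias [10]). Their limits under widely separated weights were analyzed by Van Loan [9] with the generalized singular value decomposition and by Stewart [8] with the QR factorization. Vavasis and Ye [12] and Kitahara and Tsuchiya [6] treat several layers of weights. Such limits can also be obtained from the Cauchy–Binet formula, which writes the solution as an average over all bases (see, for example, [5, equation (3.2)]). None of this machinery is needed below. Comparing a minimizer with a point at which the heavily weighted terms vanish is the usual first step in the analysis of penalty methods (see, for example, [2]). Our contribution is the observation that, with the tableau row as that point, this step is enough to prove Mitchell's theorems.

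### 1.1 Notation

Vectors, including rows of matrices, are written as columns. The $i$th unit vector is $e_i$, and $\|\cdot\|$ is the Euclidean norm. For a scalar $a$ we write $f(a)=a-\lfloor a\rfloor$ and $a_+=\max\{a,0\}$, and these operations act on vectors componentwise. The matrix $D$ is always diagonal, with positive diagonal entries $D_j$. The diagonal matrices formed from the vectors $x$ and $z$ are $X$ and $Z$.

## 2 Gomory Cutting Planes

Consider the integer program

$$\min\{c^Tx : Ax=b,\ x\ge 0,\ x \text{ integer}\}, \tag{IP}$$

where $A$ is an $m\times n$ matrix of rank $m$. Its linear programming relaxation is denoted by (LP), and the dual constraints are $A^Ty+z=c$, $z\ge0$. An iterate is a primal and dual feasible point with $x>0$ and $z>0$, and its duality gap is $x^Tz$. The *standard scalings* are $D=X$, $D=Z^{-1}$ and $D=X^{1/2}Z^{-1/2}$.

Suppose (LP) is nondegenerate, with optimal basis matrix $B$, optimal solution $x^*$ and reduced costs $z^*$. Thus $x_j^*>0$ for basic $j$ and $z_k^*>0$ for nonbasic $k$. We need just one familiar property of the standard scalings: as the duality gap tends to zero,

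$$D_k/D_j\to0\qquad\text{for every basic } j \text{ and nonbasic } k. \tag{1}$$

Indeed, the gap equals $x^Tz^*+z^Tx^*$, so the nonbasic part of $x$ and the basic part of $z$ tend to zero. These parts determine the rest through the equality constraints, so $x\to x^*$ and $z\to z^*$. Hence $x_k/x_j\to0$ and $z_j/z_k\to0$, and $D_k/D_j$ is one of these two ratios or their geometric mean.

### 2.1 Using least squares

With the simplex algorithm, the cut for a basic variable $x_i$ comes from the row $v^*$ of $B^{-1}$ which belongs to $x_i$. The tableau row is $t=A^Tv^*$, and its right hand side is $b^Tv^*=x_i^*$. The vector $t$ agrees with $e_i$ in every basic position. The Gomory cut is

$$\sum_{k\text{ nonbasic}} f(t_k)\,x_k\ \ge\ f(x_i^*). \tag{2}$$

With an interior point method, Mitchell defines $v$ and $d$ by

$$AD^2A^Tv=AD^2e_i,\qquad d=A^Tv, \tag{3}$$

so that $d$ is row $i$ of $D^2A^T(AD^2A^T)^{-1}A$. His inequality is

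$$f(d)^Tx\ \ge\ f(b^Tv). \tag{4}$$

The following statement contains both Lemma 1 and Theorem 3 of [7].

**Theorem 1** *For every $D$ and every $i$, inequality (4) holds at all feasible points of (IP). Suppose also that (LP) is nondegenerate and that $x_i$ is basic at the optimum. Let the duality gap tend to zero with a standard scaling, or more generally let $D$ vary in any way satisfying (1). Then $d\to t$ and $b^Tv\to x_i^*$, and inequality (4) formed from these limits is the Gomory cut (2).*

**Proof:** Validity is Gomory's rounding argument. A feasible point of (IP) satisfies $d^Tx=b^Tv$, so $f(d)^Tx-f(b^Tv)=\lfloor b^Tv\rfloor-\lfloor d\rfloor^Tx$. The left side exceeds $-1$ and the right side is an integer, so both are nonnegative.

The equations for $v$ in (3) are the normal equations for minimizing $\|D(A^Tv-e_i)\|$, so the residual of $v$ is no larger than that of $v^*$. Since $t$ agrees with $e_i$ in the basic positions, for each basic $j$ we have

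$$(d_j-t_j)^2\ \le\ \frac{\|D(d-e_i)\|^2}{D_j^2}\ \le\ \frac{\|D(t-e_i)\|^2}{D_j^2}\ =\sum_{k\text{ nonbasic}}\frac{D_k^2}{D_j^2}\,t_k^2\ \to\ 0. \tag{5}$$

These differences $d_j-t_j$ are the components of $B^T(v-v^*)$, so $v\to v^*$. Hence $d\to t$ and $b^Tv\to x_i^*$. The basic components of $t$ are integers, so (4) formed from these limits is (2). □

### 2.2 Rounding before the limit

This subsection concerns the meaning of the theorem and is not used in its proof. Theorem 3 of [7] says that (4) gives the Gomory cut in the limit, and its proof rounds the limiting row, as we have done. If the rounding is done first, then $f(d_j)\to f(t_j)$ whenever $t_j$ is not an integer, and $f(b^Tv)\to f(x_i^*)$ when $x_i^*$ is fractional. The remaining coefficients can have the wrong limit, because $f$ jumps at the integers.

For example, take $i=1$ in the nondegenerate problem

$$\min\{x_3 : 2x_1+x_3=1,\ 2x_2+x_3=3,\ x\ge0\}.$$

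Here $x^*=(\frac12,\frac32,0)$ and $t=(1,0,\frac12)$, and the Gomory cut is $\frac12x_3\ge\frac12$. The null space of $A$ is spanned by $h=(1,1,-2)$. By (3), the vector $D^2(d-e_1)$ is a multiple of $h$, and $h^Td=0$. Therefore

$$d=e_1-\frac{D^{-2}h}{h^TD^{-2}h},$$

so $d_1<1$ and $d_2<0$ for every $D$. Since $d\to t$, the inequalities (4) tend to $x_1+x_2+\frac12x_3\ge\frac12$, which does not cut off $x^*$. Thus the theorem would be false with the two operations in the other order. Mitchell notes the difficulty in component $i$ and suggests dividing the row by $d_i$. In the example this removes $x_1$ from the limit but leaves $x_2$.

If convergent inequalities are wanted, one can use Gomory's mixed integer cut [3]. His result is that, when $f_0=f(b^Tv)>0$, every nonnegative integer solution of $d^Tx=b^Tv$ satisfies

$$\sum_{j=1}^n\min\Big\{f(d_j),\ \frac{f_0}{1-f_0}\big(1-f(d_j)\big)\Big\}\,x_j\ \ge\ f_0 .$$

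These coefficients are continuous in $(d,b^Tv)$ wherever $b^Tv$ is not an integer. So, in the setting of Theorem 1 with $x_i^*$ fractional, these inequalities converge to the mixed integer cut of the tableau row. That cut implies (2) for $x\ge0$.

## 3 Lift-and-project cutting planes

Now let the relaxation have feasible region $K=\{x\in\mathbb R^n:\tilde Ax\ge\tilde b\}$, where $\tilde A$ has rank $n$, and let $x_j$ be a variable required to be zero or one. Write $s=\tilde Ax-\tilde b$ for the slacks. Every vector $w$ with $\tilde A^Tw=e_j$ gives an inequality

$$w_+^T(\tilde Ax-\tilde b)+(\tilde b^Tw-1)\,x_j\ \ge\ 0. \tag{6}$$

The left side is $w_+^Ts$ when $x_j=0$ and $(w_+-w)^Ts$ when $x_j=1$. Hence (6) holds at every point of $K$ with $x_j\in\{0,1\}$.

Suppose the optimal vertex $x^*$ is nondegenerate, so exactly $n$ constraints are active there and their rows form a nonsingular matrix $\tilde B$. With the simplex algorithm, one takes row $j$ of $\tilde B^{-1}$ and extends it by zeros on the inactive constraints. Call this vector $w^*$. Then $\tilde A^Tw^*=e_j$, and (6) with $w=w^*$ is the tableau cut of Balas *et al.* [1], given as equation (10) in [7].

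With an interior point method, Mitchell takes

$$w=D^{-2}\tilde A(\tilde A^TD^{-2}\tilde A)^{-1}e_j. \tag{7}$$

Again $\tilde A^Tw=e_j$, and (6) is now his equation (13). The next statement is Theorem 4 of [7].

**Theorem 2** *Let points of $K$ with positive slacks tend to the nondegenerate optimal vertex $x^*$. Let $D$ be the diagonal matrix of slacks, or any scaling with $D_l/D_k\to0$ for every active $l$ and inactive $k$. Then $w\to w^*$, and the inequality (6) given by $w$ converges to the one given by $w^*$.*

**Proof:** The slacks satisfy the condition on $D$, since the active ones tend to zero and the others have positive limits. The vector $w$ minimizes $\|Dw\|$ subject to $\tilde A^Tw=e_j$, because $D^2w$ lies in the range of $\tilde A$. Since $w^*$ satisfies the same constraint, for each inactive $k$ we have

$$w_k^2\ \le\ \frac{\|Dw\|^2}{D_k^2}\ \le\ \frac{\|Dw^*\|^2}{D_k^2}\ =\sum_{l\text{ active}}\frac{D_l^2}{D_k^2}\,(w_l^*)^2\ \to\ 0. \tag{8}$$

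So the inactive components of $w-w^*$ tend to zero. The active components do too, because $\tilde A^T(w-w^*)=0$ and $\tilde B$ is nonsingular. Finally, the coefficients of (6) are continuous in $w$. □

## 4 Conclusions

For a nondegenerate relaxation, Mitchell's two constructions from the projection matrix recover the simplex multipliers for the same reason. The interior point multipliers minimize a weighted sum of squares, and the simplex multipliers make all of its heavily weighted terms vanish. The entries of the scaling matrix need not converge, and the iterates need not stay near the central path. The inequalities in (5) and (8) hold for every $D$, so they also bound the errors in the components they treat when the relaxation is stopped early.
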